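# Sequential Federated Learning on Arbitrarily Time-Varying Networks at Nearly the Hop Cost of a Static One

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential federated learning passes a single model between neighboring edge servers. It has been proposed as a way to save communication hops in vehicular and satellite networks. In such networks a route can disappear before the model has crossed it, and every deterministic online routing rule can be trapped forever. We prove that a randomized rule can nevertheless make time variation almost free in hops. The topology may be any jointly connected sequence of weighted directed graphs that is chosen independently of the algorithm's randomness. Using only counters exchanged between neighbors, and with no knowledge of the future, the model visits any prescribed set of servers in polynomial time. Its expected cost is within a cubed-logarithmic factor of an average of the optimal tour costs in the frozen topologies. From this we determine, up to logarithmic factors, the minimax hop cost of strongly convex and non-convex learning over every family of undirected topologies, with no bound on data heterogeneity. On a mesh of $M$ servers that is rewired arbitrarily at every step, the cost is $\tilde\Theta((M+\sqrt{M\kappa})\log(1/\varepsilon))$ hops for condition number $\kappa$, as if every server had a permanent link to a parameter server.

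## 1 Introduction

In federated learning (FL), the model is large and moving it is expensive. Hierarchical FL places edge servers (ESs) between the clients and the parameter server. Yan et al. (2024) go further and remove the parameter server. Their algorithm, Fed-CHS, trains in one cluster at a time and then hands the model to the least visited neighboring ES. Its purpose is to save hops, particularly when the topology is highly dynamic, as with roadside units and low-earth-orbit (LEO) satellites.

The analysis of Fed-CHS does not involve the topology, and its error bounds do not vanish when the clusters have different data. The motivating question therefore remains: *how many hops does a single traveling model need to learn from all the data when the network keeps changing?*

Existing results suggest that change is costly. A deterministic rule can be confined to two ESs although the network is connected at all times. A random walk can escape, but it needs order $M^2$ hops to cover even a static path. For gossip methods, time variation squares the network factor in the optimal number of rounds (Kovalev et al., 2021).

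We show that a model which is allowed to wait pays only a polylogarithmic factor in hops for arbitrary changes of topology.

**Contributions:**

- **Algorithmically**, we propose Fed-TVS, for **Fed**erated learning on **T**ime-**V**arying networks in **S**equential mode. The ESs route a population of virtual tickets, represented only by counters, and the model follows one random ticket.
- **Theoretically**, we prove that this rule tours any set of ESs at nearly the static cost (Theorem 4.1). Algorithms based on random client sampling can therefore be executed exactly on a changing network (Theorem 4.2). We deduce upper and lower bounds for learning that match up to logarithms (Theorems 4.4 and 4.5).
- **Comparatively**, every sequence of connected undirected graphs can be explored online in $O(M\log^3M)$ expected hops and polynomial time. The best earlier bound we know of is $O(M^{1.5})$ hops, and it requires the whole future to be known (Balev et al., 2025). For strongly convex learning on changing meshes, the coefficient of $\sqrt\kappa$ in the hop count drops from $M^2$ for round-optimal gossip to $\tilde O(\sqrt M)$.

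## 2 Related Work in Brief

**Sequential Federated Learning.** For a model following a fixed Markov chain, Even (2023) proves upper and lower bounds governed by the hitting time, which is at least of order $M$. Yeh and Chen (2026) study several interacting walks. Jiang et al. (2025) assign different costs to different ways of selecting clients in a star network. Tyurin (2026) studies optimal running time under bandwidth constraints on a fixed graph.

**Routing in Time-Varying Networks.** Exploring a sequence of connected graphs takes $\Theta(M^2)$ time steps in the worst case, even offline (Erlebach et al., 2021). The simple random walk can take exponential time (Avin et al., 2008), whereas the lazy Metropolis walk takes $O(M^2\log M)$ steps (Shimizu and Shiraga, 2023). Long *streams* of packets can be routed efficiently by sliding and back-pressure protocols (Awerbuch et al., 1989; Tassiulas and Ephremides, 1992; Awerbuch and Leighton, 1994). Our ticket dynamics and their drift analysis are an instance of the drift-plus-penalty method (Neely, 2010). Following a fractional solution with one random particle is a standard device in online algorithms. Our new step is to make the streams produce doubly stochastic transitions of prescribed spread, and to combine these across scales into a tour.

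**Convergence Guarantees.** For gossip with network condition number $\chi$, the optimal number of rounds is of order $\sqrt{\chi\kappa}\log(1/\varepsilon)$ on static networks (Scaman et al., 2017) and $\chi\sqrt\kappa\log(1/\varepsilon)$ on changing ones (Kovalev et al., 2021). Each round uses every available link. Our training routines adapt nested variance reduction (Zhou et al., 2018) and Katyusha momentum (Allen-Zhu, 2017). Our lower bounds combine chains split between two parties (Arjevani and Shamir, 2015), non-convex chains (Carmon et al., 2020) and direct sums (Woodworth and Srebro, 2016). We prove the versions we need.

## 3 Fed-TVS

### 3.1 Problem Setup

**FL learning task:** There are $M\ge2$ ESs, forming the set $\mathcal M$. ES $v$ has weight $\gamma_v\ge\gamma_{\min}>0$, where $\gamma_{\min}$ is the smallest weight and $\sum_v\gamma_v=1$. It obtains exact gradients of its cluster loss $F_v$ from its clients. Starting at $0$, we minimize
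$$F(w)=\sum_{v\in\mathcal M}\gamma_vF_v(w),\qquad w\in\mathbb R^d.$$

**Time-varying network:** Time is divided into slots, which are grouped into *frames* of $B$ slots. An arbitrary set of directed links is available in each slot. The *frame graph* $G_k$ consists of the links available at some slot of frame $k$, and we assume only that it is strongly connected. Different frame graphs need not have any link in common. During frame $k$, a hop over $(a,b)$ costs $\ell_k(a,b)\in[1,\ell_{\max}]$. The sequence is unknown to the algorithm and independent of its random choices.

One *token* carries all data-dependent information. In each slot it waits or crosses one available link, and its cost is the sum of its hop costs. As in Fed-CHS, the endpoints of an available link can exchange counters. Counters and traffic inside a cluster are not charged. The ESs know $M,\gamma,B,\ell_{\max}$ and share a clock and a random seed.

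**Network parameters:** Let $d_k$ denote distance in $G_k$. Let $\mathrm{tsp}_k(U)$ be the least cost of a closed walk in $G_k$ through all entries of a list $U$. This walk ignores the order in which links appear, so the token generally cannot follow it. With $U_n$ a list of $n$ independent samples from $\gamma$, define
$$C(n)=\sup_k\mathbb E\,\mathrm{tsp}_k(U_n),\qquad C(\infty)=\sup_k\mathrm{tsp}_k(\mathcal M),\qquad \Gamma=\max\Big\{\sup_{n\ge1}\frac{C(n)}{\sqrt n},\ \sqrt{\gamma_{\min}}\,C(\infty)\Big\}.$$

For $\emptyset\ne S\subsetneq\mathcal M$, let $q_S=\min\{\gamma(S),1-\gamma(S)\}$. For a connected undirected graph $G$ with link costs $\ell_e$, let $\partial S$ be the set of links leaving $S$. Let $W(G)$ be the cost of a minimum spanning tree, and let
$$\Lambda(G)=\min\Big\{\sum_e\ell_ex_e:\ x\ge0,\ \sum_{e\in\partial S}x_e\ge\sqrt{q_S}\ \text{ for all }S\Big\}.\tag{1}$$
For a family $\mathcal G$ of such graphs, $W_{\mathcal G}$ and $\Lambda_{\mathcal G}$ denote the suprema over $\mathcal G$. A tilde hides powers of $J=1+\log_2(\ell_{\max}/\gamma_{\min})$. Note that $J\ge\log_2M$.

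**Design goal:** We seek to reach accuracy $\varepsilon$ at the least expected hop cost.

### 3.2 Algorithm Description

A simple case explains the role of tickets. Suppose that $G_k$ is announced at the start of frame $k$, and that the token must travel from $a$ to $b$.

In each frame, create a ticket at $a$ and take a shortest path from $a$ to $b$. Find the first vertex after $a$ on this path that holds no ticket or equals $b$. Every earlier vertex on the path passes its ticket one link forward. This costs at most $d_k(a,b)$, and it either delivers a ticket or permanently fills an empty vertex.

After $2M$ frames, at least half of the tickets have been delivered. A token that follows a uniformly random ticket thus arrives with probability at least $1/2$. Its expected cost is at most the average of the distances $d_k(a,b)$.

Fed-TVS makes this idea local and extends it from paths to tours. It has four layers.

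**Jumps.** The procedure $\mathrm{Jump}(U,U',r,\delta)$ takes a source list $U=(u_1,\dots,u_n)$, a target list $U'=(u'_1,\dots,u'_{n'})$ and an integer *spread* $r\le n'$ such that $r'=nr/n'$ is an integer. Lists may have repeated entries. Set
$$R=rM+n',\qquad P=MR^2/\delta,\qquad N=\lceil2M^2nP\ell_{\max}/\delta^2\rceil.$$
Every ES keeps a first-in-first-out queue of tickets of each type $i\le n$, initially empty. Let $Q(v,i)$ be the length of this queue at the start of the current frame. In each of $N$ frames:

1. Each target $j$ selects the $r'$ types with the largest $Q(u'_j,i)$, breaking ties by index. For each selected type with $Q(u'_j,i)\ge R$, it removes one ticket. That ticket is *delivered to $j$*.
2. When a link $(a,b)$ first appears in the frame, $a$ sends $b$ exactly $r$ tickets of every type $i$ with $Q(a,i)-Q(b,i)\ge P\ell_k(a,b)$.
3. At the end of the frame, $r$ tickets of type $i$ are created at $u_i$, for every $i$.

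Simultaneous events are ordered by a fixed rule. A token starting at entry $i$ chooses uniformly one of the $rN$ tickets of type $i$ and follows it. It only has to track its position in a queue, so all other tickets exist only as counts. The jump *fails* if the chosen ticket is not delivered.

**Tours.** In $\mathrm{Tour}(U,\delta)$, the list has length $n=2^h\ge2$ and the token starts at $u_1$. Let $\nu(s)$ be the exponent of the largest power of two dividing $s$. The token makes $A=\lceil5\ln(2n/\delta)\rceil$ *sweeps*. A sweep consists of $n$ jumps from $U$ to $U$, with spreads
$$r_0=n,\qquad r_s=\min\{n,\ h2^{\nu(s)}\}\quad(1\le s<n).\tag{2}$$
The very first jump uses the source list $(u_1)$ instead of $U$. After the sweeps, one more jump goes from $U$ to $(u_n)$ with spread $1$. All jumps use the parameter $\delta_0=\delta/(2An+2)$. If a jump fails, the token waits until the tour ends.

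**Queries.** A query of size $n$ draws $n$ independent ESs from $\gamma$, using the shared seed. It returns the average of vectors that they compute from the token's contents. A query of size $\infty$ returns the $\gamma$-weighted average over all ESs.

To answer query number $s$, draw an endpoint $a_{s+1}\sim\gamma$. Form the list consisting of the current location $a_s$, the queried ESs and $a_{s+1}$, padded by repetition to a power of two. Run Tour with $\delta=\gamma_{\min}/(M^2\ell_{\max})$, collecting the contribution of each queried entry once.

The holder of the token then floods its identity and a success bit for $M$ frames. This reaches every ES, because each frame informs at least one more. If the tour missed an entry or a jump failed, it is repeated with the current location as first entry.

**Training.** Let $H=\lceil\log_4(1/\gamma_{\min})\rceil$. The constants $L,\mu,\kappa,\Delta$ are defined in Appendix A.

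*Strongly convex losses.* Run $\lceil\log_2(\kappa/\varepsilon)\rceil$ stages, each started at the output $x^\circ$ of the previous one. A stage has iterations $t=0,\dots,T-1$, where $T=\lceil16(H+1)\sqrt\kappa\rceil$. Set
$$\theta=\frac1{2\sqrt\kappa},\qquad \tau_j=2^{-j-1}\ \ (1\le j\le H),\qquad \tau_0=1-\theta-\sum_{j\ge1}\tau_j,\qquad \lambda_j=12L\theta2^{-j}\ \ (0\le j\le H).$$
For $0\le j\le H$, divide the iterations into consecutive *level-$j$ blocks* of length $2^j$. At iteration $t$, let $\bar x_j$ and $\bar z_j$ be the averages of the iterates $x$ and $z$ over the preceding level-$j$ block. In the first block, both equal $x^\circ$. Compute
$$\begin{aligned}
y_t&=\theta\bar z_0+\sum_j\tau_j\bar x_j,& g_t&=\nabla F(p_H)+\sum_{j<H}\hat g_j,\\
z_t&=\arg\min_z\Big\{\langle g_t,z\rangle+\sum_j\frac{\lambda_j}2\|z-\bar z_j\|^2\Big\},\qquad& x_t&=y_t+\theta(z_t-\bar z_0).
\end{aligned}$$
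Here $p_0=y_t$, and $p_j=\bar x_j$ for $j\ge1$. The vector $\hat g_j$ is the answer to a query of size $2\cdot4^j$ for $\nabla F_v(p_j)-\nabla F_v(p_{j+1})$. It is refreshed only at the start of each level-$j$ block, and at $t=0$ it is zero and needs no query. The exact gradient is refreshed at the start of each level-$H$ block. The stage outputs the average of the $x_t$.

*Non-convex losses.* For $0\le t<T=\lceil4L\Delta/\varepsilon^2\rceil$, set $w_{t+1}=w_t-g_t/(2L)$. If $2^H$ divides $t$, take $g_t=\nabla F(w_t)$. Otherwise let $j=\nu(t)$. Then $g_t$ equals $g_{t-2^j}$ plus the answer to a query of size $H4^j$ for $\nabla F_v(w_t)-\nabla F_v(w_{t-2^j})$. Output one of $w_0,\dots,w_{T-1}$ uniformly at random.

**Communication Overhead:** The token carries $O(J)$ vectors of dimension $d$, together with bookkeeping whose size does not depend on $d$. Counting vectors instead of hops therefore adds one logarithmic factor. The expected counter traffic per query is $\mathrm{poly}(\ell_{\max}/\gamma_{\min})$ bits, independent of $d$ and of the losses.

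## 4 Theoretical Results

The assumptions and the protocol class for the lower bounds are stated in Appendix A.

### 4.1 For routing on a time-varying network

**Theorem 4.1.** *Let $0<\delta\le1/2$. On every sequence of strongly connected frame graphs, $\mathrm{Tour}(U,\delta)$ visits all entries of $U$ and ends at $u_n$, with no failed jump, with probability at least $1-\delta$. It lasts $\mathrm{poly}(M,n,\ell_{\max},1/\delta)$ frames. Numbering these frames from the start of the tour,*
$$\mathbb E[\mathrm{cost}]\le\delta+\sum_k\omega_k\,\mathrm{tsp}_k(U),\qquad \sum_k\omega_k=O\big(\log^2n\cdot\log(n/\delta)\big).$$
*The duration and the weights $\omega_k\ge0$ depend only on $M,n,\ell_{\max},\delta$.*

**Theorem 4.2.** *Consider an algorithm that makes queries of predetermined sizes $n_1=\infty,n_2,n_3,\dots$, each infinite or at most $\gamma_{\min}^{-2}$. Fed-TVS answers all of them exactly, almost surely. Query $s$ has expected cost $O(J^3)\,C(n_s+2)$ and takes $B\cdot\mathrm{poly}(\ell_{\max}/\gamma_{\min})$ slots in expectation.*

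*Proofs.* See Appendix B. ∎

With undirected unit-cost links, $\mathrm{tsp}_k(\mathcal M)\le2(M-1)$. Repeating Tour with $\delta=1/2$ then gives the $O(M\log^3M)$ exploration bound.

Both the randomness of the rule and its independence from the topology are necessary. This follows from a standard trapping argument.

**Proposition 4.3.** *Let $M\ge3$ and $B=1$. For every deterministic online single-token algorithm, there are a fixed sequence of undirected paths and quadratic losses with $\kappa=1$ for which the model satisfies $\|w-w^*\|\ge\|w^*\|>0$ when it is output. The same sequence construction confines every randomized rule to two ESs if the topology may react to the token's location.*

*Proof.* Let the token start at ES 1. Present the path $1,2,3,\dots,M$ when the token is at 1, and the path $2,1,3,\dots,M$ when it is at 2. The token never leaves $\{1,2\}$.

Take $F_1=F_2=\frac12\|w\|^2$. Let the other losses all equal $\frac12\|w-e\|^2$, or all equal $\frac12\|w+e\|^2$, where $e\ne0$. A deterministic algorithm produces the same sequence and the same output in both cases, and this sequence can be fixed in advance. The two minimizers are opposite, so the bound holds for one of them. ∎

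For the routing rule of Fed-CHS, it suffices to alternate the two paths.

### 4.2 For $\mu$-strongly convex loss function

**Theorem 4.4.** *Under Assumption A.1, the following hold for the target $\mathbb E\|w-w^*\|^2\le\varepsilon\|w^*\|^2$, where $\varepsilon\le1/2$.*

*(a) On every sequence of strongly connected frame graphs, Fed-TVS reaches the target at expected cost*
$$O\big((J^3C(\infty)+J^5\Gamma\sqrt\kappa)\log(\kappa/\varepsilon)\big).$$

*(b) Let $\mathcal G$ be any family of connected undirected graphs, let $\kappa\ge2$, and let $\varepsilon\le\min\{1/\kappa,\gamma_{\min}^4/512\}$. The minimax expected cost over all sequences with frame graphs in $\mathcal G$ is*
$$\tilde\Theta\big((W_{\mathcal G}+\Lambda_{\mathcal G}\sqrt\kappa)\log(1/\varepsilon)\big).$$
*Fed-TVS attains it without knowing $\mathcal G$.*

*Proof.* See Appendix C. ∎

### 4.3 For non-convex loss function

**Theorem 4.5.** *Under Assumption A.2, the following hold for the target $\mathbb E\|\nabla F(w)\|^2\le\varepsilon^2$.*

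*(a) On every sequence of strongly connected frame graphs, Fed-TVS reaches the target at expected cost*
$$O\big(J^3C(\infty)+J^{9/2}\Gamma L\Delta/\varepsilon^2\big).$$

*(b) Let $\mathcal G$ be any family of connected undirected graphs, and let $\varepsilon^2\le\sqrt{\gamma_{\min}}L\Delta/1248$. The minimax expected cost is $\tilde\Theta(\Lambda_{\mathcal G}L\Delta/\varepsilon^2)$. Fed-TVS attains it without knowing $\mathcal G$.*

*Proof.* See Appendix C. ∎

**Remark 4.6.**

- The lower bounds already hold when the frame graph never changes. They also hold for parallel protocols with messages of unlimited size. Up to logarithms, neither time variation nor the restriction to one traveling model increases the minimax hop cost.
- If all frame graphs equal $G$, the bounds match for that particular sequence. This covers periodic contact schedules such as those of LEO constellations.
- No bound on $\|\nabla F_v-\nabla F\|$ is assumed, and there is no error floor.

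## 5 Examples

Take unit costs, uniform weights and $B=1$. The table gives the coefficient of $\sqrt\kappa\log(1/\varepsilon)$ in the hop count, up to logarithms, for $\kappa\ge M$. The ESs may be relabeled arbitrarily in every slot.

| Topology in each slot | Gossip guarantee ($\chi\times$ number of links) | Fed-TVS | Lower bound |
|---|---|---|---|
| Square mesh | $M^2$ | $\sqrt M$ | $\sqrt M$ |
| Path | $M^3$ | $M$ | $M$ |
| Any connected undirected graph | at least $M^3$ in the worst case | $M$ | $M$ |
| Any strongly connected directed graph | not compared | $M^{3/2}$ | $M^{3/2}$ for one token |

**Undirected networks.** Singleton cuts give $\Lambda\ge\sqrt M/2$ on every graph. On a square mesh, $|\partial S|\ge\sqrt{|S|}$ whenever $|S|\le M/2$ (Bollobás and Leader, 1991). So $x_e=1/\sqrt M$ is feasible in (1), and $\Lambda\le2\sqrt M$. A spanning tree gives $\Lambda\le M$ on every graph. On a path, the cuts defined by single links give $\Lambda=\Omega(M)$.

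**Directed networks.** Here $C(n)\le M\min\{n,M\}$, so $\Gamma\le M^{3/2}$. For the lower bound, let $M$ be large and even, and call half of the ESs *leaves*. Lemma C.4, applied to the singleton cuts of the leaves, forces $\Omega(\sqrt{M\kappa}\log(1/\varepsilon))$ expected arrivals at leaves. Arrange the other ESs in a directed path. Link its last vertex to every leaf, and every leaf to its first vertex. Successive arrivals of a single token at leaves are then at least $M/2$ hops apart.

**Waiting time.** A polynomial amount of waiting is unavoidable. Following Erlebach et al. (2021), let each slot contain a star whose center rotates through the $M/2$ non-leaves. After departing from a leaf, the token needs at least $M/2$ slots before it can begin a slot at the center. The same count of arrivals therefore forces $\Omega(M^{3/2}\sqrt\kappa\log(1/\varepsilon))$ slots. On this sequence, $\tilde O(\sqrt{M\kappa}\log(1/\varepsilon))$ hops suffice.

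## 6 Conclusion

A single traveling model can learn from arbitrarily heterogeneous clusters on an arbitrarily changing network, at nearly the hop cost of a static one. This supports the premise behind Fed-CHS, provided that its deterministic routing rule is replaced by a randomized one.

The results concern hops, and we report no experiments. Waiting time and counter traffic are polynomial, but of high degree, and we have not optimized them or the logarithmic factors. Whether hops and time can be near-optimal simultaneously remains open.

## Appendix A: Assumptions

**Assumption A.1** (Strong convexity). Every $F_v$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$ and $w^*=\arg\min F$.

**Assumption A.2** (Mean-square smoothness). We have $F(0)-\inf F\le\Delta$, and for all $w,w'$,
$$\sum_v\gamma_v\|\nabla F_v(w)-\nabla F_v(w')\|^2\le L^2\|w-w'\|^2.$$
This inequality holds if every $F_v$ is $L$-smooth, and it implies that $F$ is $L$-smooth.

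**Protocol class.** Minimax costs refer to the standard class of *zero-respecting* protocols, with no restriction on the dimension $d$.

- Each ES has a set of known coordinates, initially empty.
- At no cost, ES $v$ may evaluate $\nabla F_v$ at any point supported on its known coordinates. It then learns the coordinates in the support of the answer.
- A message costs one hop and gives the receiver all coordinates known to the sender.
- The output is supported on coordinates known to some ES.

All choices may be randomized and may depend on the losses and on the entire sequence of topologies. Fed-TVS belongs to this class.

## Appendix B: Proof of Theorems 4.1 and 4.2

### B.1 Key Lemma

A *pairing* for a jump is a set $\Pi\subseteq[n]\times[n']$ in which every source index occurs $r$ times and every target index occurs $r'$ times. Let
$$c_k=\min_\Pi\frac1{nr}\sum_{(i,j)\in\Pi}d_k(u_i,u'_j).$$
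The minimizing pairing may differ from frame to frame.

**Lemma B.1.** *In $\mathrm{Jump}(U,U',r,\delta)$ with $0<\delta\le1$, let $K(i,j)$ be the probability that a token starting at entry $i$ is delivered to $j$. Then*
$$K(i,j)\le\frac1r,\qquad \sum_iK(i,j)\le\frac n{n'},\qquad \sum_jK(i,j)\ge1-\delta.$$
*The expected cost, averaged uniformly over $i$, is at most $\delta+\frac1N\sum_{k=1}^Nc_k$.*

*Proof.* See Appendix D.1. ∎

### B.2 Completing the Proof of Theorem 4.1

Fix the list and the sequence of topologies. The ticket dynamics are deterministic, and the token chooses a fresh ticket for each jump. Its index is therefore a time-inhomogeneous Markov chain with the matrices of Lemma B.1, stopped at the first failure. There are $An+1$ jumps, so a failure occurs with probability at most $\delta/2$.

**Step 1: An ideal chain.** For a jump of spread $n$, raise every entry of $K$ to $1/n$.

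For any other jump from $U$ to $U$, let $\alpha_i$ and $\alpha'_j$ be the amounts by which the row sums and column sums fall short of one. They are nonnegative and have the same total $\sigma$. If $\sigma>0$, add $\alpha_i\alpha'_j/\sigma$ to $K(i,j)$. The resulting matrix is doubly stochastic. Its entries are at most $1/r+\delta_0\le2/r$, because $\delta_0\le1/n$.

The completed matrices dominate the original ones entrywise. The chain they define can therefore be coupled to agree with the token until the first failure. After each jump of a sweep, this ideal chain is uniform on $[n]$, even conditionally on the earlier sweeps.

**Step 2: Cost.** Consider a jump from $U$ to $U$ and one of its frames $k$. Order the indices cyclically along an optimal closed walk in $G_k$. The distances between consecutive entries sum to at most $\mathrm{tsp}_k(U)$. Pair each index with itself and its next $r-1$ successors. Each consecutive gap is spanned by $r(r-1)/2$ pairs, so
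$$c_k\le\frac r{2n}\,\mathrm{tsp}_k(U).$$
For the first and the last jump of the tour, $c_k\le\mathrm{tsp}_k(U)$.

The first jump has a single source. By Step 1, the token begins any later jump at any given index with probability at most $1/n$. Hence the averaged cost bound of Lemma B.1 applies to every jump.

Exactly $n/2^{\nu+1}$ values of $s\in\{1,\dots,n-1\}$ have $\nu(s)=\nu$. By (2), one sweep has total weight
$$\sum_{s=0}^{n-1}\frac{r_s}{2n}\le\frac12+\sum_{\nu=0}^{h-1}\frac n{2^{\nu+1}}\cdot\frac{h2^\nu}{2n}=\frac12+\frac{h^2}4\le h^2.$$
Thus $\sum_k\omega_k\le2+Ah^2$. The additive terms sum to at most $\delta$.

**Step 3: Coverage.** Fix a sweep and condition on the earlier ones. Let $X_s$ be the index of the ideal chain after jump $s$. Fix an index $j$ and let $Z=\#\{0\le s<n:X_s=j\}$. Then $\mathbb EZ=1$.

Suppose that $s<t$ and that the highest binary digit in which they differ is digit $\nu$. One of the jumps $s+1,\dots,t$ then has spread $\min\{n,h2^\nu\}$. Multiplying a nonnegative matrix on either side by a doubly stochastic matrix does not increase its largest entry. Therefore
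$$\Pr(X_s=j,\ X_t=j)\le\frac1n\cdot\frac2{\min\{n,h2^\nu\}}.$$
This holds however the topology changes between the jumps.

There are $n2^\nu$ ordered pairs $(s,t)$ with highest differing digit $\nu$. Hence
$$\mathbb EZ^2\le1+2\sum_{\nu=0}^{h-1}2^\nu\Big(\frac1n+\frac1{h2^\nu}\Big)\le5.$$
By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/5$.

The ideal chain therefore misses some index in all $A$ sweeps with probability at most $n(4/5)^A\le\delta/2$. Adding the probability of a failed jump gives the success bound. The duration is the sum of the values of $N$ over the $An+1$ jumps, which is polynomial. ∎

### B.3 Completing the Proof of Theorem 4.2

All lists have length $O(\gamma_{\min}^{-2})$, so the weights of each tour sum to at most some $\beta=O(J^3)$. Every list satisfies $\mathrm{tsp}_k(U)\le M^2\ell_{\max}=\gamma_{\min}/\delta$.

Conditionally on the past, each attempt fails with probability at most $\delta$. So every query is answered almost surely, after at most $2\delta$ repetitions in expectation. This gives the time bound. It also bounds the expected cost of the repetitions by $O(\beta\gamma_{\min})$.

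It remains to bound the cost of the first attempt. For an infinite query, it is at most $\delta+\beta C(\infty)$.

For a finite query $s\ge2$, the list $U_s$ consists of $n_s+2$ independent samples from $\gamma$, apart from padding. Let $k_s$ be the number of frames before query $s$ starts. Let $\tilde k_s$ be $k_{s-1}$ plus the deterministic length of one attempt at query $s-1$. Then $\Pr(k_s\ne\tilde k_s)\le\delta$. Moreover, $\tilde k_s$ is determined by the first $s-2$ queries, which do not involve $a_s$. It is therefore independent of $U_s$, and for each $k$,
$$\mathbb E\,\mathrm{tsp}_{k_s+k}(U_s)\le\mathbb E\,\mathrm{tsp}_{\tilde k_s+k}(U_s)+\gamma_{\min}\le C(n_s+2)+\gamma_{\min}.$$
Now apply Theorem 4.1 conditionally on $k_s$ and $U_s$.

Two independent samples differ with probability at least $\gamma_{\min}$, so $C(n_s+2)\ge\gamma_{\min}$. This absorbs all additive terms. ∎

## Appendix C: Proof of Theorems 4.4 and 4.5

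### C.1 Key Lemmas

**Lemma C.1.** *Under Assumption A.1, one stage reduces $F-F(w^*)$ by a factor of at least two in expectation.*

**Lemma C.2.** *Under Assumption A.2, the non-convex routine satisfies $\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le4L\Delta$.*

**Lemma C.3.** *If all frame graphs belong to an undirected family $\mathcal G$, then $C(\infty)\le2W_{\mathcal G}$ and $\Gamma=O(\Lambda_{\mathcal G}\log M)$.*

**Lemma C.4.** *Let $y_S\ge0$ be weights on the nonempty proper subsets of $\mathcal M$. Let $m_S$ count the messages between $S$ and its complement, in both directions.*

*(a) Under the conditions on $\kappa$ and $\varepsilon$ in Theorem 4.4(b), there are losses satisfying Assumption A.1 on which every protocol reaching the target has*
$$\sum_Sy_S\,\mathbb Em_S\ge\frac14\ln\frac1{2\varepsilon}\,\sum_Sy_S\max\Big\{\sqrt{\frac{(\kappa-1)q_S}2},\ \frac1{\ln(4/\gamma_{\min})}\Big\}.$$

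*(b) Under the condition on $\varepsilon$ in Theorem 4.5(b), there are losses satisfying Assumption A.2 on which every protocol reaching the target has*
$$\sum_Sy_S\,\mathbb Em_S\ge\frac{L\Delta}{1248\,\varepsilon^2}\sum_Sy_S\sqrt{q_S}.$$

*Proofs.* See Appendices D.2 to D.5. ∎

### C.2 Completing the Proofs

**Upper bounds.** In $T$ iterations there are at most $(T-1)/2^j$ queries of level $j<H$, and at most $1+(T-1)/2^H$ infinite queries. Also $C(\infty)/2^H\le\Gamma$.

By Theorem 4.2, a strongly convex stage has expected cost
$$O(J^3)\Big(C(\infty)+T\Gamma+\sum_{j<H}\frac T{2^j}\,\Gamma\sqrt{2\cdot4^j+2}\Big)=O(J^3)\big(C(\infty)+HT\Gamma\big).$$
By Lemma C.1, after $i$ stages we have $\mathbb E\|w-w^*\|^2\le\kappa2^{-i}\|w^*\|^2$. This proves Theorem 4.4(a).

The same count for the non-convex routine gives $O(J^3)(C(\infty)+H^{3/2}(T-1)\Gamma)$. Together with Lemma C.2, this proves Theorem 4.5(a).

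Lemma C.3 now gives both upper bounds in part (b). In the non-convex case, the condition on $\varepsilon$ absorbs the term $C(\infty)\le\Gamma/\sqrt{\gamma_{\min}}$.

**Lower bounds.** Fix $G\in\mathcal G$ and let every frame graph equal $G$. Call $y\ge0$ a *packing* if $\sum_{S:e\in\partial S}y_S\le\ell_e$ for every link $e$. For any packing, the cost of a protocol is at least $\sum_Sy_Sm_S$.

By linear programming duality applied to (1), some packing has $\sum_Sy_S\sqrt{q_S}=\Lambda(G)$.

There is also a packing with $\sum_Sy_S\ge W(G)/2$. Let $G^{\le t}$ be the subgraph of links of cost at most $t$. Let $y_S$ be half the measure of the set of $t\ge0$ for which $S$ is a component of $G^{\le t}$. A link $e$ leaves at most two components, and it does so only for $t<\ell_e$, so $y$ is a packing. By Kruskal's algorithm, $W(G)$ is the integral over $t$ of the number of components minus one. This gives $\sum_Sy_S\ge W(G)/2$.

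Apply Lemma C.4 to these packings and take suprema over $G\in\mathcal G$. ∎

## Appendix D: Deferred Proofs of Lemmas

### D.1 Proof of Lemma B.1

A queue loses tickets only if its length at the start of the frame is at least $R$, because $P\ell_k(a,b)\ge R$. In one frame it loses at most $r(M-1)+n'\le R$ tickets and gains at most $rM\le R$. So every prescribed move is feasible and involves a ticket that was present at the start of the frame. In particular, a ticket crosses at most one link per frame, and the token can follow it.

The probability $K(i,j)$ is the number of type-$i$ tickets delivered to $j$, divided by $rN$. In one frame, target $j$ takes at most one ticket of each type and at most $r'$ in total. This proves the first two inequalities.

Let $\Phi_k=\frac12\sum_{v,i}Q(v,i)^2$ at the start of frame $k$. Let $\mathrm{cost}_k$ be the total cost of all ticket moves in that frame. Each queue length changes by at most $R$, so expanding the squares gives
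$$\begin{aligned}
\Phi_{k+1}-\Phi_k+P\,\mathrm{cost}_k\le{}&\tfrac12MnR^2+r\sum_iQ(u_i,i)-\sum_{(i,j)\text{ delivered}}Q(u'_j,i)\\
&-r\sum_i\sum_{(a,b)\in G_k}\big(Q(a,i)-Q(b,i)-P\ell_k(a,b)\big)_+.
\end{aligned}\tag{3}$$

Let $\Pi$ attain $c_k$. Each target selects its $r'$ longest queues, and a selected queue that is not served has length below $R$. There are $nr$ selections, so
$$\sum_{(i,j)\text{ delivered}}Q(u'_j,i)\ge\sum_{(i,j)\in\Pi}Q(u'_j,i)-nrR.$$

Choose a simple shortest path for each pair in $\Pi$. For a fixed $i$, these paths use each link at most $r$ times. Telescoping along them gives
$$r\sum_{(a,b)\in G_k}\big(Q(a,i)-Q(b,i)-P\ell_k(a,b)\big)_+\ge\sum_{j:(i,j)\in\Pi}\big(Q(u_i,i)-Q(u'_j,i)-Pd_k(u_i,u'_j)\big).$$

Substitute both estimates into (3). All queue lengths cancel, leaving
$$\Phi_{k+1}-\Phi_k+P\,\mathrm{cost}_k\le nrPc_k+\tfrac12MnR^2+nrR\le nrP(c_k+\delta).$$
Sum over $k$, use $\Phi_1=0$, and divide by $P$ and by the number $nrN$ of tickets. This proves the cost bound.

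Since $c_k+\delta\le M\ell_{\max}$, the same sum gives $\Phi_{N+1}\le NnrPM\ell_{\max}$. The number of undelivered tickets of any one type is therefore at most
$$\sqrt{2M\Phi_{N+1}}\le M\sqrt{2NnrP\ell_{\max}}\le\delta rN.$$
This proves the third inequality. ∎

### D.2 Proof of Lemma C.1

Write $f=F-F(w^*)$ and fix $t$. Define
$$D_j=F(p_j)-F(y_t)-\langle\nabla F(y_t),p_j-y_t\rangle\ge0,$$
so that $D_0=0$. The point $x_t=\theta z_t+\sum_j\tau_j\bar x_j$ is a convex combination. Smoothness and convexity give
$$f(x_t)\le\sum_j\tau_jf(\bar x_j)-\sum_{j\ge1}\tau_jD_j+\theta\langle\nabla F(y_t),z_t-w^*\rangle+\frac{L\theta^2}2\|z_t-\bar z_0\|^2.\tag{4}$$

Let $e_j=\hat g_j-\nabla F(p_j)+\nabla F(p_{j+1})$, so that $\nabla F(y_t)=g_t-\sum_{j<H}e_j$. The definition of $z_t$ gives $g_t=\sum_j\lambda_j(\bar z_j-z_t)$. Hence
$$\langle g_t,z_t-w^*\rangle=\sum_j\frac{\lambda_j}2\big(\|\bar z_j-w^*\|^2-\|z_t-w^*\|^2-\|z_t-\bar z_j\|^2\big).\tag{5}$$

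The points $p_j$, $p_{j+1}$ and $\bar z_j$ are determined before the sample for $\hat g_j$ is used. Thus $\mathbb E\langle e_j,\bar z_j-w^*\rangle=0$, and Young's inequality gives
$$-\mathbb E\langle e_j,z_t-w^*\rangle\le\frac{\mathbb E\|e_j\|^2}{\lambda_j}+\frac{\lambda_j}4\mathbb E\|z_t-\bar z_j\|^2.\tag{6}$$

Each $F_v$ is convex and $L$-smooth, so $\sum_v\gamma_v\|\nabla F_v(p_j)-\nabla F_v(y_t)\|^2\le2LD_j$ for every realization. Consequently,
$$\mathbb E\|e_j\|^2\le\frac1{2\cdot4^j}\,\mathbb E\sum_v\gamma_v\|\nabla F_v(p_j)-\nabla F_v(p_{j+1})\|^2\le\frac{2L}{4^j}\,\mathbb E(D_j+D_{j+1}).$$
It follows that
$$\theta\sum_{j<H}\frac{\mathbb E\|e_j\|^2}{\lambda_j}\le\sum_{j<H}\frac{2^{-j}}6\,\mathbb E(D_j+D_{j+1})\le\sum_{j\ge1}\tau_j\,\mathbb ED_j.$$
Combine this with (4), (5), (6) and the inequality $\theta\lambda_0/4\ge L\theta^2/2$. We obtain
$$\mathbb Ef(x_t)\le\sum_j\tau_j\mathbb Ef(\bar x_j)+\theta\sum_j\frac{\lambda_j}2\,\mathbb E\big(\|\bar z_j-w^*\|^2-\|z_t-w^*\|^2\big).$$

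For a nonnegative convex function $\phi$, Jensen's inequality on each block gives $\sum_t\phi(\bar x_j)\le2^j\phi(x^\circ)+\sum_t\phi(x_t)$. The same holds for $z$. Summing over $t$ therefore yields
$$\theta\sum_{t<T}\mathbb Ef(x_t)\le(H+1)\big(f(x^\circ)+6L\theta^2\|x^\circ-w^*\|^2\big)\le4(H+1)f(x^\circ).$$
The last step uses strong convexity. Since $\theta T\ge8(H+1)$, convexity of $f$ finishes the proof. ∎

### D.3 Proof of Lemma C.2

Let $t_j=2^j\lfloor t/2^j\rfloor$. Unrolling the recursion expresses $g_t-\nabla F(w_t)$ as a sum of sampling errors. There is one error, made at time $t_j$, for each $j<H$ such that binary digit $j$ of $t$ equals one.

These errors are martingale differences at distinct times, so they are orthogonal. The error at time $t_j$ has second moment at most
$$\frac{L^2}{H4^j}\,\mathbb E\|w_{t_j}-w_{t_j-2^j}\|^2\le\frac{L^2}{H2^j}\sum_{i=t_j-2^j}^{t_j-1}\mathbb E\|w_{i+1}-w_i\|^2.$$
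For a fixed $j$, each index $i$ appears for at most $2^j$ values of $t$. Hence
$$\sum_{t<T}\mathbb E\|g_t-\nabla F(w_t)\|^2\le L^2\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2.$$

With step size $1/(2L)$, smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2}{4L}+\frac{\|g_t-\nabla F(w_t)\|^2}{4L}-\frac L2\|w_{t+1}-w_t\|^2.$$
Sum over $t$ and take expectations. The last two terms have a nonpositive total, which proves the lemma. ∎

### D.4 Proof of Lemma C.3

Walking around a minimum spanning tree gives $C(\infty)\le2W_{\mathcal G}$.

For the second claim we use the theorem of Fakcharoenphol et al. (2004). For every metric $d_G$ on $M$ points, there is a random weighted tree $\mathcal T$ containing these points such that $d_{\mathcal T}\ge d_G$ always and $\mathbb Ed_{\mathcal T}(u,v)\le O(\log M)\,d_G(u,v)$ for all $u,v$.

Fix $G\in\mathcal G$ and let $x$ attain (1). Let $e$ range over the tree edges that split $\mathcal M$ nontrivially, with length $l_e$ and with $S_e$ as one side. Then
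$$\sum_el_e\sqrt{q_{S_e}}\le\sum_el_e\sum_{uv\in\partial S_e}x_{uv}=\sum_{uv}x_{uv}\,d_{\mathcal T}(u,v).$$
We can therefore fix a tree for which the left side is $O(\Lambda(G)\log M)$.

An optimal tour of $U$ in $G$ costs at most twice the total length of the tree edges that split $U$. The list $U_n$ is split by $e$ with probability at most $\min\{1,nq_{S_e}\}\le\sqrt{nq_{S_e}}$. This bounds $C(n)/\sqrt n$. For $U=\mathcal M$, use $1\le\sqrt{q_{S_e}/\gamma_{\min}}$ instead. ∎

### D.5 Proof of Lemma C.4

Assume $y\ne0$. Give each $S$ with $y_S>0$ its own block of coordinates $x_1,\dots,x_T$, where $T$ may depend on $S$. Each local loss is a sum over blocks, so smoothness and convexity can be checked one block at a time.

In block $S$ we use chain terms $h_i(x_{i-1},x_i)$, where $x_0$ is a constant. For $i\ge2$, the gradient of $h_i$ vanishes at the origin. ESs in $S$ hold the odd terms divided by $\gamma(S)$. The other ESs hold the even terms divided by $1-\gamma(S)$. The weighted average is then the whole chain.

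Coordinate $i$ first becomes known on the side holding $h_i$. The other side cannot produce coordinate $i+1$ until a further message crosses the cut. Therefore
$$\text{the output in block }S\text{ is supported on its first }m_S+1\text{ coordinates.}\tag{7}$$

**(a)** Let $a=(L-\mu)q_S/2$, and define $\rho=\rho_S\in(0,1)$ by $(1-\rho)^2/\rho=\mu/a$. Take
$$h_i=\frac a2(x_{i-1}-x_i)^2\quad(1\le i\le T),\qquad h_{T+1}=\frac a2(1-\rho)x_T^2,$$
and add $\frac\mu2\|x\|^2$ at every ES. Terms of equal parity involve disjoint coordinates. Each local Hessian therefore lies between $\mu I$ and $(\mu+2a/q_S)I=LI$.

The minimizer in the block is $x_i^*=x_0\rho^i$. Put $b_S=1/\ln(1/\rho_S)$. We have
$$\ln(1/\rho)\le\frac{1-\rho}{\sqrt\rho}=\sqrt{\frac2{(\kappa-1)q_S}},\qquad \frac1\rho\le2+\frac\mu a\le\frac4{\gamma_{\min}}.$$
So $b_S$ is at least the maximum in the statement.

Let $Y=\sum_Sy_Sb_S$ and $\pi_S=y_Sb_S/Y$. Choose $T$ with $\rho^{2T}\le\varepsilon$, and then choose $x_0$ with $\|x^*\|^2=\pi_S$. Then $\|w^*\|=1$. By (7), the squared error in block $S$ is at least $\pi_S(\rho_S^{2(m_S+1)}-\varepsilon)$. The target and Jensen's inequality give
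$$2\varepsilon\ge\sum_S\pi_S\,\mathbb E\rho_S^{2(m_S+1)}\ge\exp\Big(-\frac2Y\sum_Sy_S(\mathbb Em_S+1)\Big).$$
Hence
$$\sum_Sy_S\,\mathbb Em_S\ge\frac Y2\ln\frac1{2\varepsilon}-\sum_Sy_S.$$
The condition on $\varepsilon$ gives $b_S\ln\frac1{2\varepsilon}\ge4$ for every $S$. The subtracted term is thus at most half of the first, which proves (a).

**(b)** Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\varphi(t)=4\psi((t+2)/4)$. With $x_0=1$, take
$$h_i=-\psi(x_{i-1})\varphi(x_i)+\tfrac12\min\{x_i,0\}^2\qquad(1\le i\le T).$$
This chain has three properties.

1. The sum of the odd terms and the sum of the even terms are both $27$-smooth. Indeed, each $h_i$ is continuously differentiable, and its piecewise second derivatives are bounded by $24$, $9/4$ (mixed) and $5/2$.
2. The chain is nonpositive at $0$ and at least $-4T$ everywhere.
3. If $x_T=0$, its gradient has norm at least $1$. To see this, take the first $i$ with $x_i<1$. Then $\psi(x_{i-1})=1$, so the $i$th partial derivative is at most $-\varphi'(x_i)+\min\{x_i,0\}$. This is at most $-1$, because $\varphi'\ge0$ everywhere and $\varphi'\ge9/8$ on $[-1,1]$.

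Set
$$Y=\sum_Sy_S\sqrt{q_S},\qquad \pi_S=\frac{y_S\sqrt{q_S}}Y,\qquad \zeta=\frac{L\Delta}{312\,\varepsilon^2},\qquad T=T_S=\lfloor\zeta\sqrt{q_S}\rfloor.$$
The condition on $\varepsilon$ gives $\zeta\sqrt{q_S}\ge4$. Replace each $h_i(x)$ by $ab^2h_i(x/b)$, where $a=L\sqrt{q_S}/39$ and $a^2b^2=2\varepsilon^2\pi_S$.

The squared mean-square smoothness constant of the block is at most $2\cdot27^2a^2/q_S\le L^2$. Its initial gap is at most $4T_Sab^2\le\Delta\pi_S$. So Assumption A.2 holds.

If $m_S<T_S-1$, then by (7) and property 3, block $S$ contributes at least $2\varepsilon^2\pi_S$ to $\|\nabla F\|^2$. The target therefore forces
$$\sum_S\pi_S\Pr(m_S\ge T_S-1)\ge\frac12.$$
Since $T_S-1\ge\zeta\sqrt{q_S}/2$, we conclude that $\sum_Sy_S\,\mathbb Em_S\ge\zeta Y/4$. This proves (b). ∎
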